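\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,bm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\bs}{\boldsymbol{s}}

\newtheorem{prop}{Proposition}
\newtheorem{corol}{Corollary}

\begin{document}

\begin{center}
{\LARGE\bf Tail dependence of max-convolution processes\\[2mm] from a single inequality}

\vskip 6mm
Claude. Autonomous unpublished manuscript

\vskip 8mm
{\large\bf Abstract}
\end{center}

In this paper, we give a short proof of the formula of Krupskii and Huser for the stable tail-dependence function of a max-convolution process with random shape indicator kernels. We show that, at any finite threshold, the exceedance probability and its claimed approximation lie in one and the same interval, and that the ratio of the endpoints of this interval tends to one. The proof uses a two-sided linear bound on $1-e^{-v}$ and needs no asymptotic expansion, no approximation of quantiles and no result from extreme-value theory. It also gives an explicit bound on the relative error, and it does not require the areas of the kernels to have a density. We apply the result to disks with random radii, and we extend it to any number of sites and to kernels of unbounded area.

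\section{Introduction}
\label{intro}

A spatial model for extreme events is largely judged by the probability that it assigns to high values at several sites. For two sites with copula $C_{\bm Z}$, this information is summarized by the \emph{stable tail-dependence function}
\begin{equation}
\label{eq-stdf}
\ell_{\bm Z}(w_1,w_2)=\lim_{n\to\infty}n\{1-C_{\bm Z}(1-w_1/n,1-w_2/n)\},\qquad w_1,w_2>0,
\end{equation}
and the sites are called tail-dependent if the coefficient $\lambda_U=2-\ell_{\bm Z}(1,1)$ is positive.

Kernels with compact support offer a way to confine tail dependence to nearby sites; see \citet{Schlather2002}, \citet{Opitz2017} and \citet{KH2022}. With this aim, \citet{KH2023} introduced the max-convolution process
\begin{equation}
\label{eq-model}
Z(\bs)=h(|\cA(\bs)|)\sup_{\bs^*\in\cA(\bs)}W(\dd\bs^*),\qquad \bs\in\mathbb{R}^q,
\end{equation}
in which $W$ is a Fr\'echet noise, the kernels $\cA(\bs)$ are random compact sets whose area $|\cA(\bs)|$ is at most a constant $A$, and $h$ is continuous on $[0,A]$. Their main theoretical result, Proposition~1 of their paper, is a formula for $\ell_{\bm Z}$.

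The obstacle to computing \eqref{eq-stdf} is that the margins of \eqref{eq-model} are mixtures whose quantiles have no closed form. Existing approaches therefore find a limit on the original scale and then transfer it to the copula. \citet{KH2023} expand the margins, construct approximate quantiles, substitute these for the exact ones at a cost of $o(n^{-1})$, and expand the joint distribution function. The substitution, which they ascribe to continuity, requires a quantitative estimate such as the Lipschitz property of copulas. \citet[Lemma~3.1]{Segers2012} treats the closely related product of a Fr\'echet variable and a random vector by the law of large numbers and dominated convergence. His argument adapts to \eqref{eq-model}, but it yields the limit law of maxima, and \eqref{eq-stdf} is then reached through the theorem on convergence of copulas and a logarithmic expansion. Multivariate versions of Breiman's lemma \citep{BDM2002,DM2020} handle far more general products, but they rest on the theory of regular variation, and their conclusions must also be transferred to the copula.

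In this paper, we remove the transfer step by comparing the copula directly with the claimed limit, at a fixed threshold. We start from the same conditional distribution as \citet{KH2023}, and like them we exploit the closeness of $1-e^{-v}$ to $v$. The difference is that we measure the \emph{relative} error. The claimed limit is nondecreasing and homogeneous, and such functions cannot increase relative errors, a classical observation in nonlinear Perron--Frobenius theory \citep[Chapter~2]{LN2012}. As a result, (i) one inequality handles the margins and the joint distribution together; (ii) no quantile has to be approximated, and the copula is evaluated at one point only; and (iii) the proof comes with an error bound.

Section~\ref{sec-model} fixes the notation, and Section~\ref{sec-tail} contains the formula and its complete proof. Two complements follow, with Section~\ref{sec-disk} treating disks of random radius and Section~\ref{sec-ext} allowing for more sites and unbounded kernels. We close with a brief discussion.

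\section{Max-convolution processes}

\subsection{Model definition}
\label{sec-model}

Write $W(B)$ for the supremum of the noise over a set $B$. These variables are independent over disjoint sets and satisfy $\Pr\{W(B)\le z\}=e^{-|B|/z}$, $z>0$. For two sites $\bs_1,\bs_2$, let $Z_i=Z(\bs_i)$, and let $A_1,A_2,A_{12}$ be the areas of the disjoint sets
$$
\cA_1=\cA(\bs_1)\setminus\cA(\bs_2),\qquad \cA_2=\cA(\bs_2)\setminus\cA(\bs_1),\qquad \cA_{12}=\cA(\bs_1)\cap\cA(\bs_2).
$$
For $i=1,2$, we put
$$
H_i=h(A_i+A_{12}),\qquad S_i=(A_i+A_{12})H_i,\qquad m_i=\E(S_i).
$$
As is implicit in equations (2) and (7) of \citet{KH2023}, the noise is independent of the kernels, $h\ge0$, and $m_i>0$. The bound on the areas and the continuity of $h$ enter only through their consequence
\begin{equation}
\label{eq-c}
S_1,S_2\le c\quad\text{almost surely, for some constant } c<\infty.
\end{equation}

Since $Z_i=H_i\max\{W(\cA_i),W(\cA_{12})\}$, the event $\{Z_1\le z_1,Z_2\le z_2\}$, with $z_1,z_2>0$, says that
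$$
W(\cA_1)\le z_1/H_1,\qquad W(\cA_2)\le z_2/H_2,\qquad W(\cA_{12})\le\min(z_1/H_1,z_2/H_2),
$$
where $z_i/0=\infty$. Given the kernels, these three events are independent. The joint and marginal distribution functions of $\bm Z=(Z_1,Z_2)^\top$ are therefore
\begin{equation}
\label{eq-cdf}
F_{12}(z_1,z_2)=\E(e^{-V}),\qquad F_i(z_i)=\E(e^{-S_i/z_i}),
\end{equation}
where
\begin{equation}
\label{eq-V}
V=\frac{A_1H_1}{z_1}+\frac{A_2H_2}{z_2}+A_{12}\max\left(\frac{H_1}{z_1},\frac{H_2}{z_2}\right)\le\frac{S_1}{z_1}+\frac{S_2}{z_2}.
\end{equation}
The copula is defined by $F_{12}(z_1,z_2)=C_{\bm Z}\{F_1(z_1),F_2(z_2)\}$. On $(0,\infty)$, the distribution function $F_i$ is continuous and less than one. Every small $u_i>0$ thus equals $1-F_i(z_i)$ for some $z_i>0$, and $z_i\to\infty$ as $u_i\to0$.

\subsection{Tail properties}
\label{sec-tail}

For $w_1,w_2\ge0$, let
\begin{equation}
\label{eq-L}
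L(w_1,w_2)=w_1\frac{\E(A_1H_1)}{m_1}+w_2\frac{\E(A_2H_2)}{m_2}+\E\left\{A_{12}\max\left(\frac{w_1H_1}{m_1},\frac{w_2H_2}{m_2}\right)\right\}.
\end{equation}
When $(A_1,A_2,A_{12})^\top$ has a density, writing the expectations as integrals turns \eqref{eq-L} into the expression in Proposition~1 of \citet{KH2023}, term by term. We do not need this density. By inspection, $L$ is nondecreasing in each argument, and $L(aw_1,aw_2)=aL(w_1,w_2)$ for $a>0$.

\begin{prop}\label{prop-main}\rm
The stable tail-dependence function of $\bm Z$ is $\ell_{\bm Z}=L$. Moreover, for any $z_1,z_2>0$, with $u_i=1-F_i(z_i)$ and $\theta=\exp(-c/z_1-c/z_2)$,
\begin{equation}
\label{eq-main}
\theta\le\frac{1-C_{\bm Z}(1-u_1,1-u_2)}{L(u_1,u_2)}\le\frac1\theta.
\end{equation}
\end{prop}

\noindent\textbf{Proof:} Let $M=L(m_1/z_1,m_2/z_2)=\E(V)>0$. Since $1-e^{-v}=\int_0^ve^{-x}\dd x$, we have
$$
\theta v\le1-e^{-v}\le v,\qquad 0\le v\le c/z_1+c/z_2.
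$$
By \eqref{eq-c} and \eqref{eq-V}, this applies to $v=V$ and to $v=S_i/z_i$. Taking expectations and using \eqref{eq-cdf}, we get
\begin{equation}
\label{eq-two}
\theta M\le 1-C_{\bm Z}(1-u_1,1-u_2)\le M,\qquad \theta\,m_i/z_i\le u_i\le m_i/z_i.
\end{equation}
Applying $L$ to the bounds on $u_1,u_2$ gives $\theta M\le L(u_1,u_2)\le M$. The numerator and the denominator in \eqref{eq-main} thus both lie in $[\theta M,M]$, which proves \eqref{eq-main}. For $u_i=w_i/n$, the denominator is $L(w_1,w_2)/n$, and $\theta\to1$ as $n\to\infty$ because $z_1,z_2\to\infty$. Hence the limit \eqref{eq-stdf} exists and equals $L(w_1,w_2)$. \hfill$\Box$

\bigskip

The identity $x+y-\max(x,y)=\min(x,y)$ now gives Corollary~1 of \citet{KH2023}.

\begin{corol}\label{cor-lambda}\rm
The upper tail-dependence coefficient of $\bm Z$ is
$$
\lambda_U=2-L(1,1)=\E\{A_{12}\min(H_1/m_1,H_2/m_2)\}.
$$
If $h$ is positive on $(0,A]$, then $\lambda_U$ vanishes exactly when $A_{12}=0$ almost surely.
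\end{corol}

The error bound can also be stated entirely on the uniform scale.

\begin{corol}\label{cor-rate}\rm
Let $K=c/\min(m_1,m_2)$. For all $u_1,u_2\in(0,1/K)$, the bounds \eqref{eq-main} hold with $(1-Ku_1)(1-Ku_2)$ in place of $\theta$.
\end{corol}

\noindent\textbf{Proof:} The concave function $x\mapsto1-e^{-x/z}$ lies above its chord on $[0,c]$. Evaluating it at $S_i$ and taking expectations gives
$$
1-F_i(z)\ge(m_i/c)(1-e^{-c/z})\ge(1-e^{-c/z})/K,\qquad z>0.
$$
The right-hand side tends to $1/K$ as $z\downarrow0$, so every $u_i\in(0,1/K)$ is of the form $1-F_i(z_i)$. At $z=z_i$, the same inequality gives $e^{-c/z_i}\ge1-Ku_i$, whence $\theta\ge(1-Ku_1)(1-Ku_2)$. \hfill$\Box$

\bigskip

The relative error is thus $O(u_1+u_2)$, uniformly in the direction of $(u_1,u_2)$. This is the $\delta$-neighborhood condition discussed by \citet{FPW2019}, here with $\delta=1$ and an explicit constant.

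\subsection{Special case of random disks}
\label{sec-disk}

For inference, \citet{KH2023} take $q=2$ and $h(a)=1/a$, and let $\cA(\bs_i)$ be the disk with center $\bs_i$ and positive random radius $R_i\in[r_L,r_U]$. Here $h$ is not continuous at zero, and the three areas, being determined by two radii, have no joint density. Neither fact affects the proof above, because $S_i=1$, so that \eqref{eq-c} holds with $c=m_i=1$. With $\delta_i=A_{12}/(\pi R_i^2)$, we obtain
$$
\ell_{\bm Z}(w_1,w_2)=w_1+w_2-\E\{\min(w_1\delta_1,w_2\delta_2)\},\qquad \lambda_U=\E\{\min(\delta_1,\delta_2)\},
$$
and \eqref{eq-main} holds on all of $(0,1)^2$ with $\theta=(1-u_1)(1-u_2)$.

Let $d=\|\bs_1-\bs_2\|$. If $d\ge2r_U$, then $A_{12}=0$ and $V=1/z_1+1/z_2$, so $Z_1$ and $Z_2$ are independent. The ratio in \eqref{eq-main} then equals $1-u/2$ at $u_1=u_2=u$, which shows that the order of the error in Corollary~\ref{cor-rate} cannot be improved in general.

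The short-distance bound in Proposition~2 of \citet{KH2023} follows by their own reasoning, which we recall for completeness. Since $A_{12}\le\pi\min(R_1^2,R_2^2)$ and $R_1+R_2\ge2r_L+|R_1-R_2|$,
$$
1-\lambda_U\ge\frac{\E|R_1^2-R_2^2|}{r_U^2}\ge\frac{d(2r_L+d)}{r_U^2}\Pr(|R_1-R_2|>d).
$$

\subsection{Model extension}
\label{sec-ext}

The model \eqref{eq-model} always satisfies \eqref{eq-c}, but the method is tied neither to this bound nor to pairs of sites. Consider sites $\bs_1,\ldots,\bs_p$ with kernels of finite, possibly unbounded, area, and any measurable $h\ge0$. As before, let $H_i=h(|\cA(\bs_i)|)$, $S_i=|\cA(\bs_i)|H_i$ and $m_i=\E(S_i)$. We split the union of the kernels into the $2^p-1$ cells of their Venn diagram, over which the noise is conditionally independent. As in Section~\ref{sec-model}, the joint distribution function at $(z_1,\ldots,z_p)$ is then $\E(e^{-V})$, where
$$
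V=\int_{\mathbb{R}^q}\max_{i}\frac{H_i\,\bm 1\{\bs^*\in\cA(\bs_i)\}}{z_i}\,\dd\bs^*,\qquad \max_i\frac{S_i}{z_i}\le V\le\sum_i\frac{S_i}{z_i}.
$$

\begin{prop}\label{prop-ext}\rm
If $0<m_i<\infty$ for all $i$, then $(Z(\bs_1),\ldots,Z(\bs_p))^\top$ has the stable tail-dependence function
$$
L(w_1,\ldots,w_p)=\E\int_{\mathbb{R}^q}\max_i\frac{w_iH_i\,\bm 1\{\bs^*\in\cA(\bs_i)\}}{m_i}\,\dd\bs^*.
$$
\end{prop}

\noindent\textbf{Proof:} Only the choice of $\theta$ changes. Let $T=\sum_iS_i/m_i$ and $\tau=\max_i(m_i/z_i)$, so that $\E(T)=p$, $V\le\tau T$ and $\E(V)\ge\tau$. Each of the variables $X\in\{V,S_1/z_1,\ldots,S_p/z_p\}$ then satisfies $X\le\tau T$ and $X\le\E(X)\,T$. Since $Xe^{-X}\le1-e^{-X}\le X$,
$$
0\le X-(1-e^{-X})\le X(1-e^{-X})\le\E(X)\,T(1-e^{-\tau T}).
$$
Taking expectations gives the $p$-variate form of \eqref{eq-two}, with $M=\E(V)=L(m_1/z_1,\ldots,m_p/z_p)$ and $\theta=1-\E\{T(1-e^{-\tau T})\}$. When all $z_i\to\infty$, we have $\tau\to0$, so $\theta\to1$ by dominated convergence. Once $\theta>0$, the argument after \eqref{eq-two} applies unchanged. \hfill$\Box$

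\section*{Conclusion}

We have derived the stable tail-dependence function of the max-convolution process by placing the exceedance probability and its approximation in a common interval. The formula is that of \citet{KH2023}. The present proof avoids their expansions and their substitution of quantiles, and it bounds the error at finite thresholds.

The shape of the kernels was used only to write down the conditional exponent $V$. The same comparison may therefore be useful for other models that are max-stable with Fr\'echet margins given a latent field. It says nothing about the lower tail, where $V$ is large.

\end{document}
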